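# Minimal Excitation and Identification Error under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the matrix $A$ of a $d$-dimensional linear system with known input matrix and isotropic noise, from a trajectory of length $T$ generated by an arbitrary controller. Known guarantees deteriorate with the growth of the state, measured by $G=\log\det(I+V_T/T)$, where $V_T$ is the cumulative covariates matrix. We determine how much of this deterioration is unavoidable. (i) Feedback can lower $\lambda_{\min}(V_T)$ to $Te^{-G/T}$, and asymptotically no further. (ii) For $d\ge3$ and $d\lesssim G\le T$, the minimax error on $A$ is of order $\sqrt{d/T}+G/T$, whereas the worst-case error of least squares is of order $\sqrt{G/T}$. (iii) For a fixed controller, Gaussian noise and almost every $A$, the exponent $G/T$ in (i) improves to $2G/T^2$, which is again sharp.

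The minimax rate is attained by adding to the least squares estimator the lag-one autocovariance of its residuals. Hence the rate $T^{-1/2}$ can be guaranteed exactly as long as the state grows like $e^{O(\sqrt T)}$. Under exponential growth, no estimator is uniformly consistent, even though $\lambda_{\min}(V_T)$ remains proportional to $T$.

## 1 Introduction

Adaptive control of a linear system $x_{t+1}=Ax_t+Bu_t+\eta_t$ requires estimating its dynamics from closed-loop data. The simplest case is that where $B$ is known. The noise $\eta_t$ then perturbs every direction of the state after the input has been chosen. One therefore expects that, whatever the controller does, the covariates matrix $V_T=\sum_{t=1}^Tx_tx_t^\top$ grows linearly in all directions, and that $A$ can be learnt at rate $T^{-1/2}$.

Existing proofs need more. To analyze controllers that change at every step, Jedra and Proutiere [JP21, Section 6] give a general recipe for bounding $\lambda_{\min}(V_T)$. It has two hypotheses: (C1) the noise excites all directions, and (C2) the state grows at most polynomially. Their algorithm enforces (C2) by switching to a known stabilizer. The logarithm of the growth also enters their error bound for the Least Squares Estimator (LSE).

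The role of (C2) is puzzling, since large states should improve the signal-to-noise ratio. Indeed, under any controller, the Kullback–Leibler divergence between the trajectory laws of two matrices $A$ and $A'$ is at least $\frac T2\|A-A'\|_F^2$. We thus ask: *can a controller use growth to hide the noise and to obstruct learning, and how much growth does this take?*

**Contributions.** We answer in terms of $G_T=\log\det(I+V_T/T)$.

- **(i) Excitation.** Under every controller, $\lambda_{\min}(V_T)\ge(1-\varepsilon)Te^{-G_T/T}-O(d)$ with high probability. A linear controller attains $Te^{-G_T/T}$ asymptotically (Theorem 3).
- **(ii) Identification.** Over controllers with $G_T\le G$, where $d\ge 3$ and $d\lesssim G\le T$, the minimax error is of order $\sqrt{d/T}+G/T$. It is attained by an estimator with no tuning parameter. The worst-case error of the LSE is of order $\sqrt{G/T}$ (Theorems 1 and 2).
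- **(iii) Almost every system.** For a fixed controller and almost every $A$, linear excitation and consistency of the LSE persist up to growth $e^{O(T^2)}$. With growth $e^{O(T^2\log T)}$, a single controller keeps $\lambda_{\min}(V_T)$ bounded for all $\|A\|\le1$ (Theorem 4).

To our knowledge, the best previous bounds valid for all controllers are $\lambda_{\min}(V_T)\ge(1-\varepsilon)T-O(G_T+d)$, up to logarithms, and an error of order $\sqrt{(G_T+d)/T}$. The first is void once $G_T$ exceeds a fraction of $T$. The second turns out to be sharp for the LSE, but not for the problem.

## 2 Related Work

Earlier results fall into two groups.

The first concerns least squares in dynamical systems. Lai and Wei bound its error by $\sqrt{\log\lambda_{\max}(V_T)/\lambda_{\min}(V_T)}$ [LW82a], and show that noise yields excitation when growth is subexponential [LW82b]. Finite-time versions include [AYPS11, SMT+18, JP21]. Uncontrolled explosive systems are treated in [FTM18, SR19] under a regularity condition on $A$. Without this condition, for example when $A=\rho I$ with $\rho>1$, the LSE is inconsistent [Nie08, PM13]. The reason is that the explosive direction encodes the future noise, and our examples use the same mechanism. Consistency for almost every parameter, obtained through a Gaussian prior, goes back to [Ste77, Kum90]. It requires $\lambda_{\min}(V_T)\to\infty$, which Theorem 4 provides.

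The second group concerns general adaptive designs. There, the logarithmic factor in the error is unavoidable for all estimators [KDL+21, Lat23]. Theorem 1 shows that process noise changes this conclusion, by moving $G_T$ outside the square root. From these papers we take the idea of generating data on which two hypotheses make the same Bayesian predictions. Asymptotically normal estimators for adaptive designs are built in [DMST18, LKW23], the latter using known randomization of the design.

We finally mention the sources of three other ingredients. For uncontrolled autoregressions, lag augmentation [TY95, DL96] yields an estimator with the same leading term as ours, even with unit roots. Lemma 1 is a variant of the recursive residuals identity [BDE75]. The extremal controller of Theorem 3 is a form of the Schalkwijk–Kailath feedback code [SK66], whose link with Bode's integral is explained in [Eli04].

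## 3 Preliminaries and Assumptions

**The system.** Let $x_0=0$ and $x_{t+1}=Ax_t+Bu_t+\eta_t\in\mathbb R^d$, with $B$ known. A policy $\pi$ chooses $u_t$ as a measurable, possibly randomized, function of $x_0,u_0,\dots,x_t$. It does not receive $A$ as an input, but it may be designed with a particular $A$ in mind. An estimator is a function of $x_0,u_0,\dots,u_T,x_{T+1}$. We write
$$\mathcal F_t=\sigma(x_0,u_0,\dots,x_t,u_t),\qquad z_t=Ax_{t-1}+Bu_{t-1},\qquad y_t=x_{t+1}-Bu_t .$$
Thus $x_t=z_t+\eta_{t-1}$, where $z_t$ is $\mathcal F_{t-1}$-measurable, and $y_t=Ax_t+\eta_t$ is observed.

**Growth.** We have $G_T\le d\log(1+\max_{t\le T}\|x_t\|^2)$. So $G_T$ is bounded for a stable linear loop, is $O(d\log T)$ under (C2), and is $O(dT)$ under state feedback with bounded gains.

**Assumptions.** The $\eta_t$ are i.i.d., centered, isotropic and $\sigma^2$-sub-gaussian. That is, $\mathbb E\eta_t\eta_t^\top=I$ and $\mathbb Ee^{v^\top\eta_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. In Theorems 2 and 4 they are standard Gaussian. No stability is assumed.

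**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $d_\delta=d+\log(1/\delta)$. The positive constants $c,C$ depend only on $\sigma$ and may change from line to line. We write $\asymp$ for equality up to such constants.

## 4 The Corrected Least Squares Estimator

> **Algorithm 1: Corrected Least Squares (CLS)**
>
> 1. Compute the LSE $\hat A=\big(\sum_{t=1}^Ty_tx_t^\top\big)V_T^{\dagger}$.
> 2. Compute the residuals $\hat\eta_t=y_t-\hat Ax_t$ for $0\le t\le T$.
> 3. Output $\tilde A=\hat A+\frac1T\sum_{t=1}^T\hat\eta_t\hat\eta_{t-1}^\top$.

**Why the residuals help.** We have $\hat\eta_t=\eta_t+(A-\hat A)\eta_{t-1}+(A-\hat A)z_t$. The controller has no influence on the presence of $\eta_{t-1}$ in $x_t$. The error of the LSE therefore appears as serial correlation in its own residuals.

**What is given up.** CLS targets the worst case. When $V_T$ is much larger than $TI$, the LSE can be more accurate.

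## 5 Error Guarantees

### 5.1 Upper and lower bounds

**Theorem 1 (Upper bounds).** *Let $\delta\in(0,1)$ and $T\ge Cd_\delta$. For all $A$, $B$ and $\pi$, with probability at least $1-\delta$, either $G_T>T$ or the following hold:*
$$\|\hat A-A\|\le C\sqrt{\frac{G_T+d_\delta}{T}},\tag{1}$$
$$\Big\|\tilde A-A-\frac1T\sum_{t=1}^T\eta_t\eta_{t-1}^\top\Big\|\le C\,\frac{G_T+d_\delta}{T},\tag{2}$$
$$\|\tilde A-A\|\le C\Big(\sqrt{\frac{d_\delta}{T}}+\frac{G_T}{T}\Big).\tag{3}$$

The leading term in (2) depends neither on the system nor on the policy. This yields confidence intervals that require no knowledge of the controller.

**Corollary 1.** *Fix $d$ and the noise law. Along any sequence of systems and policies such that $G_T/\sqrt T\to0$ in probability, $\sqrt T(\tilde A-A)$ converges in law to a matrix with i.i.d. $\mathcal N(0,1)$ entries.*

For the lower bounds, we take $B=I$ and Gaussian noise. The systems on which $\pi$ respects a growth budget $G$ form the set
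$$\mathcal A(\pi,G)=\{A:\ \|A\|\le1,\ \mathbb P^\pi_A(G_T\le G)\ge0.9\}.$$
The error of an estimator $\bar A$ on this set is
$$\mathcal E(\bar A,\pi,G)=\inf\big\{r>0:\ \mathbb P_A^\pi(\|\bar A-A\|\ge r)\le1/4\ \text{ for all }A\in\mathcal A(\pi,G)\big\}.$$

**Theorem 2 (Minimax error).** *There is a universal constant $C_0$ such that, whenever $C_0d\le G\le T$,*
$$\text{(i)}\quad\sup_\pi\inf_{\bar A}\mathcal E(\bar A,\pi,G)\asymp\sqrt{\frac dT}+\frac GT\qquad\text{if }d\ge3,$$
$$\text{(ii)}\quad\sup_\pi\mathcal E(\hat A,\pi,G)\asymp\sqrt{\frac GT}\qquad\text{if }d\ge2 .$$

The lower bound in (i) applies to estimators that know $\pi$ and $G$, while CLS uses neither. For fixed $d\ge3$, the worst-case errors are as follows.

| Growth of the state | LSE | Minimax (CLS) |
|---|---|---|
| polynomial | $\sqrt{\log(T)/T}$ | $T^{-1/2}$ |
| $\exp(T^a)$, $0<a\le1/2$ | $T^{-(1-a)/2}$ | $T^{-1/2}$ |
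| $\exp(T^a)$, $1/2\le a<1$ | $T^{-(1-a)/2}$ | $T^{-(1-a)}$ |
| $\exp(gT)$, $g>0$ small and fixed | $\sqrt g$ | $g$ |

In [JP21], the factor $\log T$ is removed from the error of the LSE only after proving that the algorithm settles on stabilizing gains. The first row shows that (C2) alone cannot remove it, unless the estimator is changed.

### 5.2 Sketch of the analysis

Complete proofs are in Appendices A and B.

**Step 1. The upper bound.** We expand the autocovariance of the residuals. Apart from $A-\hat A$ and the noise term in (2), each term is a product of two quantities of order $\sqrt{(G_T+d_\delta)/T}$.

**Step 2. Misleading the LSE.** The controller accumulates past noise in an unstable filter with pole $\rho=1+\Theta(G/T)$. Once the regression removes the exponential trend, what remains of the filter is a discounted sum of *future* noise. This creates a correlation of order $\sqrt{\rho^2-1}$ between regressor and noise.

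**Step 3. Misleading every estimator.** Let $\zeta\sim\mathcal N(0,1)$, and consider the two scalar recursions
$$w_{t+1}=\mp(\rho-\rho^{-1})w_t+w_{t-1}+\xi_t+\sqrt{\rho^2-1}\,\zeta\,(\pm\rho)^t ,$$
driven by standard Gaussian noise $\xi_t$. They generate exactly the same law. The controller supplies the term $w_{t-1}$ and places the signals $(\pm\rho)^t$ in two other coordinates. The variable $\zeta$ is hidden in a small entry of $A$.

## 6 Smallest Eigenvalue of the Covariates Matrix

### 6.1 A recipe without growth condition

The recipe of [JP21] subtracts a log-determinant from the energy of the noise. We instead discount each step by the factor by which it increases the determinant.

**Lemma 1.** *Let $\lambda>0$, $\Lambda_t=\lambda I+V_t$, and let $a$ be a unit vector. Define*
$$r_t=1+x_t^\top\Lambda_{t-1}^{-1}x_t,\qquad v_t=\Lambda_{t-1}^{-1}a/\|\Lambda_{t-1}^{-1}a\|.$$
*Then $\prod_{t=1}^Tr_t=\det(\Lambda_T/\lambda)$, and*
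$$\frac1{a^\top\Lambda_T^{-1}a}\ge\sum_{t=1}^T\frac{(v_t^\top x_t)^2}{r_t}.$$

The unit vector $v_t$ is known before $x_t$, so each numerator has conditional mean at least one. Combined with the AM–GM inequality, this leads to the following result.

**Theorem 3 (Excitation versus growth).**

*(i) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\sigma$, such that for all $A,B,\pi,T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\lambda_{\min}(V_T)\ge(1-\varepsilon)\,T\,e^{-G_T/T}-C_\varepsilon d_\delta .$$

*(ii) Let $d\ge2$ and $B=I$. For every $A$ and $g>0$, there is a linear time-invariant policy under which $G_T/T\to g$ and $\lambda_{\min}(V_T)/T\to e^{-g}$ almost surely.*

Both parts hold for every noise law satisfying our assumptions.

### 6.2 The recipe at work for almost every system

The policy in Theorem 3(ii) is tailored to $A$. When $A$ is drawn from a Gaussian prior, a step that multiplies the determinant by $r_t$ also multiplies the conditional variance of the next state by $r_t$. The two effects cancel, so only *accelerating* growth can hide the noise.

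**Theorem 4 (Almost every system).** *Assume Gaussian noise.*

*(i) Fix $B$ and $\pi$, and draw $A$ with i.i.d. $\mathcal N(0,1)$ entries. If $T\ge Cd_\delta$, then with probability at least $1-\delta$,*
$$1+\lambda_{\min}(V_T)\ge cTe^{-2G_T/T^2},\tag{4}$$
*and, whenever the right-hand side is at least $2$,*
$$\|\hat A-A\|\le Ce^{G_T/T^2}\sqrt{d_\delta/T}.$$
*Consequently, for Lebesgue-almost every $A$, we have $\liminf_T\lambda_{\min}(V_T)/T>0$ and $\hat A\to A$ almost surely on the event $\{G_T=O(T^2)\}$.*

*Now let $d\ge2$ and $B=I$.*

*(ii) For every $g\ge\log2$ there is a policy such that, for all $\|A\|\le1$ and $T\ge Cd$, with probability at least $0.9$, $G_T\le gT^2$ and $\lambda_{\min}(V_T)\le CTe^{-2g}$.*

*(iii) There is a policy such that, for all $\|A\|\le1$, almost surely $G_T=O(T^2\log T)$ and $\sup_T\lambda_{\min}(V_T)<\infty$. Under this policy, no estimator is consistent on a subset of $\{\|A\|\le1\}$ of positive Lebesgue measure.*

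The proofs for this section are in Appendix C.

## 7 Conclusion

A growth condition such as (C2) is necessary, but it can be much weaker than polynomial. The rate $T^{-1/2}$ survives up to growth $e^{O(\sqrt T)}$, provided that least squares is corrected. Uniform consistency survives up to $e^{o(T)}$. Linear excitation survives up to $e^{O(T)}$ for all systems, and up to $e^{O(T^2)}$ for almost all.

Some questions remain open. We do not know whether the term $G/T$ is needed when $d=2$. The policies in Theorem 2 depend on $T$, so they do not rule out pointwise consistency under a fixed policy with exponential growth. Finally, we have not treated unknown $B$, or the regret of controllers based on CLS.

## A Error Upper Bounds

We use the standard tools (T1)–(T4), stated in Appendix D. Sums run over $1\le t\le T$ unless indicated otherwise.

### A.1 Proof of Theorem 1

Let $\Delta=A-\hat A$, $\Lambda=TI+V_T$ and $W=\sum\eta_{t-1}\eta_{t-1}^\top$.

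**Step 1 (The good event).** We intersect six events, each of probability at least $1-\delta/6$.

By (T2), $\|W-TI\|\le C\sqrt{Td_\delta}\le T$. By Theorem 3(i) with $\varepsilon=1/10$, we have $\lambda_{\min}(V_T)\ge T/4$ if $G_T\le T$.

Next, apply (T1) to the pairs $(x_t,\eta_t)$, $(x_{t-1},\eta_t)$ and $(z_t,\eta_{t-1})$. Their regularized covariates matrices are all at most $5\Lambda$; for the third, use $\sum z_tz_t^\top\preceq2V_T+2W$. Hence, with $\beta=C(G_T+d_\delta)$, each of
$$\Big\|\Lambda^{-1/2}\sum x_t\eta_t^\top\Big\|,\qquad\Big\|\Lambda^{-1/2}\sum x_{t-1}\eta_t^\top\Big\|,\qquad\Big\|\Lambda^{-1/2}\sum z_t\eta_{t-1}^\top\Big\|$$
is at most $\sqrt\beta$.

Finally, apply (T1) to $(\eta_{t-1},\eta_t)$. Since $TI+W\preceq3TI$,
$$\Big\|\sum\eta_t\eta_{t-1}^\top\Big\|\le C\sqrt{Td_\delta}.\tag{5}$$

**Step 2 (Error of the LSE).** Suppose $G_T\le T$. Then $V_T$ is invertible, commutes with $\Lambda$, and $\|\Lambda V_T^{-1}\|\le5$. Since $\Delta=-(\sum\eta_tx_t^\top)V_T^{-1}$, we get
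$$\|\Delta\Lambda^{1/2}\|\le5\sqrt\beta,\qquad\|\Delta\|\le5\sqrt{\beta/T}.$$
This proves (1).

**Step 3 (Error of CLS).** Substituting $\hat\eta_t=\eta_t+\Delta x_t$ and $x_t=z_t+\eta_{t-1}$ gives
$$\begin{aligned}T(\tilde A-A)-\sum\eta_t\eta_{t-1}^\top={}&\Delta(W-TI)+\Delta\sum z_t\eta_{t-1}^\top\\&+\Big(\sum\eta_tx_{t-1}^\top\Big)\Delta^\top+\Delta\Big(\sum x_tx_{t-1}^\top\Big)\Delta^\top .\end{aligned}$$
The first term has norm at most $C\sqrt{\beta d_\delta}\le C\beta$. The second and third have norm at most $5\beta$. By Cauchy–Schwarz, $\|\Lambda^{-1/2}(\sum x_tx_{t-1}^\top)\Lambda^{-1/2}\|\le1$, so the fourth has norm at most $25\beta$. This proves (2). Together with (5) and $d_\delta\le T$, it gives (3). ∎

### A.2 Proof of Corollary 1

By (2), $\sqrt T(\tilde A-A)-T^{-1/2}\sum\eta_t\eta_{t-1}^\top\to0$ in probability. The matrices $\eta_t\eta_{t-1}^\top$ form a stationary ergodic martingale difference sequence, and their entries are uncorrelated with unit variance. The martingale central limit theorem concludes. ∎

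## B Error Lower Bounds: Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\delta=0.1$.

To check the growth budget in the constructions below, we use Hadamard's and Jensen's inequalities:
$$\mathbb EG_T\le\sum_{i=1}^d\log\big(1+\max_{t\le T}\mathbb Ex_{t,i}^2\big).\tag{6}$$
If $\|A\|\le1$ and this bound is at most $G/10$, then $A\in\mathcal A(\pi,G)$ by Markov's inequality.

Throughout, set
$$\rho=\exp\Big(\frac{G}{1000\,T}\Big),\qquad\alpha=\sqrt{\rho^2-1},\qquad\gamma=\rho-\rho^{-1}.$$
Both $\alpha^2$ and $\gamma$ lie in $[G/(500T),\,0.0021]$.

### B.1 The term $\sqrt{d/T}$

This part is standard; compare [SMT+18]. Take $u_t=0$ and $A_v=\frac12\sqrt{d/T}\,ve_1^\top$, where $v$ ranges over a $1/4$-separated subset of the unit ball with at least $4^d$ points.

By induction, $\mathbb Ex_{t,i}^2\le2$, so $A_v\in\mathcal A(\pi,G)$ by (6). By (T4), $\mathrm{KL}(\mathbb P_{A_v}\|\mathbb P_0)\le d/4$. By Fano's inequality, every estimator has, for some $v$, an error at least $\frac1{16}\sqrt{d/T}$ with probability at least
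$$1-\frac{d/4+\log2}{d\log4}>\frac14 .$$

### B.2 The term $G/T$

In view of B.1, we may assume $G\ge\sqrt{dT}$. Let $\mathsf L$ be the lag operator on sequences indexed by $t\ge0$, with the convention that terms of negative index vanish.

**Lemma 2.** *Let $\mu=\pm\rho$, and let $\zeta,\xi_t,\nu_t$ be i.i.d. $\mathcal N(0,1)$. Set $s_t=\xi_t+\alpha\zeta\mu^t$. Then $(1-\mu\mathsf L)s$ and $(\mu-\mathsf L)\nu$ have the same law.*

*Proof.* The two sequences are
$$(\xi_0+\alpha\zeta,\ \xi_1-\mu\xi_0,\ \xi_2-\mu\xi_1,\dots)\quad\text{and}\quad(\mu\nu_0,\ \mu\nu_1-\nu_0,\ \mu\nu_2-\nu_1,\dots).$$
Both are centered Gaussian, with variance $\mu^2$ at time $0$ and $1+\mu^2$ afterwards. Both have covariance $-\mu$ at lag one and zero at larger lags. ∎

**Step 1 (Policy and systems).** With $x_{-1}=0$, use the policy
$$u_t=\big(x_{t-1,1},\ \sqrt T\rho^{t+1},\ \sqrt T(-\rho)^{t+1},\ 0,\dots,0\big)^\top .$$
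For $\zeta\in\mathbb R$, define
$$A_\zeta^+=e_1\big(-\gamma e_1+\alpha\zeta T^{-1/2}e_2\big)^\top,\qquad A_\zeta^-=e_1\big(\gamma e_1+\alpha\zeta T^{-1/2}e_3\big)^\top .$$
Under $A^\pm_\zeta$, the first coordinate $w_t=x_{t,1}$ satisfies
$$w_{t+1}=\mp\gamma w_t+w_{t-1}+\eta_{t,1}+\alpha\zeta(\pm\rho)^t+b_t.\tag{7}$$
Here $b_0=-\alpha\zeta$ and $b_t=\alpha\zeta T^{-1/2}\eta_{t-1,j}$ for $t\ge1$, with $j=2$ for the sign $+$ and $j=3$ for the sign $-$. Note that $\eta_{t-1,j}=x_{t,j}-u_{t-1,j}$ is a function of the history.

Let $\mathbb P^\pm$ be the law of the data when $\zeta\sim\mathcal N(0,1)$. Let $\mathbb Q^\pm$ be the corresponding law when $b_t$ is deleted from (7).

**Step 2 (The laws $\mathbb Q^+$ and $\mathbb Q^-$ coincide).** Put $\mu=\pm\rho$ and $\bar w_t=w_{t+1}$. Without $b_t$, equation (7) reads
$$(1+\mu\mathsf L)(1-\mathsf L/\mu)\bar w=s,$$
with $s$ as in Lemma 2. Applying $1-\mu\mathsf L$ and the lemma,
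$$(1-\mathsf L/\mu)(1-\rho^2\mathsf L^2)\bar w\ \overset{\text{law}}{=}\ (1-\mathsf L/\mu)\,\mu\nu .$$
These operators are lower triangular with unit diagonal, hence invertible. So $\bar w$ has the law of $(1-\rho^2\mathsf L^2)^{-1}\mu\nu$, which does not depend on the sign of $\mu$.

Under $\mathbb Q^\pm$, the other coordinates are independent of $\bar w$ and have the same law for both signs. The inputs are functions of the states. Thus $\mathbb Q^+=\mathbb Q^-$.

**Step 3 (The laws $\mathbb P^+$ and $\mathbb P^-$ are close).** For fixed $\zeta$, (T4) shows that the divergence between the laws with and without $b_t$ is $\frac12\sum_{t=0}^T\mathbb Eb_t^2=\alpha^2\zeta^2$. By convexity, $\mathrm{KL}(\mathbb P^\pm\|\mathbb Q^\pm)\le\alpha^2$. Pinsker's inequality and Step 2 give
$$\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le\sqrt2\,\alpha\le0.07 .$$

**Step 4 (Growth).** Let $|\zeta|\le3$, so that $\|A^\pm_\zeta\|\le1$. The sum of the last three terms of (7) has $L^2$ norm at most $2\rho^t$. The impulse response of $[(1+\mu\mathsf L)(1-\mathsf L/\mu)]^{-1}$ at lag $k$ is at most $(k+1)\rho^k$ in absolute value. Hence $\mathbb Ew_t^2\le4T^4\rho^{2T}$ for $t\le T$.

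Coordinates $2$ and $3$ have second moment at most $1+T\rho^{2T}$, and the others at most $1$. The bound (6) is therefore at most $d+C\log T+0.006\,G$. Since $G\ge\max(C_0d,\sqrt T)$, this is at most $G/10$ when $C_0$ is large. So $A^\pm_\zeta\in\mathcal A(\pi,G)$.

**Step 5 (Conclusion).** For any estimator, the events $\{|\bar A_{11}+\gamma|<\gamma\}$ and $\{|\bar A_{11}-\gamma|<\gamma\}$ are disjoint. By Step 3, under one of the two mixtures, the error is at least $\gamma$ with probability at least $0.46$.

Since $\mathbb P(|\zeta|>3)<0.01$, some $A_\zeta^\pm$ with $|\zeta|\le3$ incurs this error with probability at least $0.45$. As $\gamma\ge G/(500T)$, this and B.1 prove (i). ∎

### B.3 The error of least squares

**Step 1 (Policy).** Take $A=0$. Let $\xi_t=x_{t+1,1}-u_{t,1}$, which equals $\eta_{t,1}$. Use
$$u_{t,1}=\alpha\sum_{j=0}^{t-1}\rho^{t-1-j}\xi_j,\qquad u_{t,2}=\rho^{t+1},\qquad u_{t,i}=0\quad(i\ge3).$$
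For $t\le T$, the first two coordinates have second moment at most $1+\rho^{2T}$. The bound (6) is at most $2d+0.004\,G$, so $0\in\mathcal A(\pi,G)$.

**Step 2 (Removing the trend).** Let $Z=\alpha\sum_{j\ge0}\rho^{-2-j}\xi_j$, so that $\mathbb EZ^2=\rho^{-2}$. Define
$$w_t=\xi_{t-1}-\alpha\sum_{j\ge t-1}\rho^{t-2-j}\xi_j,\qquad f_t=x_{t,1}-Zx_{t,2}=w_t-Z\eta_{t-1,2}.$$
Direct computation gives $\mathbb Ew_t^2=2-2\alpha/\rho\le2$, $\mathbb Ef_t^2\le3$ and $\mathbb Ew_t\xi_t=-\alpha/\rho^2$.

View $w,f,\xi$ as vectors indexed by $1\le t\le T$. Then $\langle w,\xi\rangle$ is a Gaussian quadratic form whose matrix has squared Frobenius norm $\sum\mathbb Ew_t^2\le2T$. Its variance is therefore at most $4T$. Moreover,
$$\mathbb E\langle f-w,\xi\rangle^2=\mathbb E\big[Z^2\|\xi\|^2\big]\le3T.$$

**Step 3 (Conclusion).** Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the span of the regressors $(x_{t,i})_{1\le t\le T}$, $i\ge2$. It is independent of $\xi$, so $\mathbb E\|\Pi\xi\|^2\le d$.

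The matrix $V_T$ is almost surely invertible, and $f$ differs from the first regressor by an element of the range of $\Pi$. The partial regression formula gives
$$\hat A_{11}=\frac{\langle f,\xi\rangle-\langle f,\Pi\xi\rangle}{\|(I-\Pi)f\|^2}.$$
By Markov's and Chebyshev's inequalities, with probability at least $1/2$,
$$\|f\|^2\le CT,\qquad\|\Pi\xi\|^2\le Cd,\qquad\langle f,\xi\rangle\le-\alpha T/2+C\sqrt T .$$
On this event,
$$|\hat A_{11}|\ge\frac{\alpha T/2-C\sqrt{dT}}{CT}\ge c\sqrt{G/T},$$
because $\alpha^2\ge G/(500T)$ and $G\ge C_0d$ with $C_0$ large. This proves (ii). ∎

## C Smallest Eigenvalue of the Covariates Matrix

### C.1 Two deterministic lemmas

*Proof of Lemma 1.* The matrix determinant lemma gives $\det\Lambda_t=r_t\det\Lambda_{t-1}$. Let $q_t=a^\top\Lambda_t^{-1}a$. By the Sherman–Morrison formula,
$$q_{t-1}-q_t=\|\Lambda_{t-1}^{-1}a\|^2\,(v_t^\top x_t)^2/r_t .$$
Since $\|\Lambda_{t-1}^{-1}a\|^2\ge q_{t-1}^2\ge q_{t-1}q_t$, we obtain $1/q_t-1/q_{t-1}\ge(v_t^\top x_t)^2/r_t$. Sum over $t$. ∎

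**Lemma 3.** *Let $d\ge2$ and $x_t=m_tZ+w_t$, where $Z\in\mathbb R^d$ and $0\le m_t\le m_T$. Let $\Omega=\sum w_tw_t^\top$. Then*
$$\lambda_{\min}(V_T)\le\min\Big(\|\Omega\|,\frac{\operatorname{tr}\Omega}{d-1}\Big),\qquad G_T\le\frac{2\operatorname{tr}\Omega}T+\log\big(1+2m_T^2\|Z\|^2\big).$$

*Proof.* The quadratic forms $V_T$ and $\Omega$ agree on $Z^\perp$, which has dimension at least $d-1$. This gives the first bound. For the second, use $V_T\preceq2\Omega+2Tm_T^2ZZ^\top$, together with $\log\det(I+M+vv^\top)\le\operatorname{tr}M+\log(1+\|v\|^2)$ for $M\succeq0$. ∎

### C.2 Proof of Theorem 3(i)

It suffices to take $\varepsilon<1/10$ and to prove the bound with $1-10\varepsilon$ in place of $1-\varepsilon$. Let $K\ge2$ be a large constant depending on $\varepsilon$ and $\sigma$. We apply Lemma 1 with $\lambda=K^2d/\varepsilon^2$. We may assume $T\ge\max(\lambda,Cd_\delta)$, since otherwise the claim is trivial for $C_\varepsilon$ large.

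**Step 1 (Predictable weights).** Let $\bar r_t=1+z_t^\top\Lambda_{t-1}^{-1}z_t$, which is $\mathcal F_{t-1}$-measurable. The map $x\mapsto(1+x^\top\Lambda_{t-1}^{-1}x)^{1/2}$ is $\lambda^{-1/2}$-Lipschitz and at least $1$. Hence
$$|\log r_t-\log\bar r_t|\le2\|\eta_{t-1}\|/\sqrt\lambda.\tag{8}$$
Fix a unit vector $a$, and set
$$Y_t=\min\big((v_t^\top x_t)^2,\,9K^2\big)\,\mathbf 1\{\|\eta_{t-1}\|\le K\sqrt d\}.$$
Lemma 1 and (8) give
$$\frac1{a^\top\Lambda_T^{-1}a}\ge e^{-2\varepsilon}\sum\frac{Y_t}{\bar r_t}.\tag{9}$$

**Step 2 (Conditional means).** We claim that $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge1-\varepsilon$. Condition on $\mathcal F_{t-1}$, and write $v_t^\top x_t=m+\xi$ with $m=v_t^\top z_t$ and $\xi=v_t^\top\eta_{t-1}$. The event
$$E=\{|\xi|\le K,\ \|\eta_{t-1}\|\le K\sqrt d\}$$
has probability at least $1-2/K^2$.

If $|m|>2K$, then $Y_t\ge K^2$ on $E$, and the claim holds. If $|m|\le2K$, then $Y_t=(m+\xi)^2$ on $E$, and Cauchy–Schwarz gives
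$$\mathbb EY_t\ge1+m^2-\frac{\sqrt2}K\sqrt{\mathbb E(m+\xi)^4}\ge(1+m^2)(1-C/K).$$
The claim follows for $K\ge C/\varepsilon$.

**Step 3 (Concentration).** Let $s=\varepsilon/(9K^2)$, so that $0\le sY_t/\bar r_t\le\varepsilon$. Since $e^{-y}\le1-(1-\varepsilon)y$ on $[0,\varepsilon]$, Step 2 shows that
$$\exp\Big(s\sum_{k=1}^t\frac{(1-\varepsilon)^2-Y_k}{\bar r_k}\Big)$$
is a supermartingale. Apply Markov's inequality and a union bound over $a$ in an $\varepsilon$-net from (T3). With probability at least $1-\delta/2$, for all $a$ in the net,
$$\sum\frac{Y_t}{\bar r_t}\ge(1-\varepsilon)^2\sum\frac1{\bar r_t}-C_\varepsilon d_\delta.\tag{10}$$

**Step 4 (Conclusion).** By (T2), with probability at least $1-\delta/2$, we have $\sum\|\eta_{t-1}\|^2\le2dT$, and hence $\sum\|\eta_{t-1}\|\le T\sqrt{2d}$. Then (8) gives
$$\sum\log\bar r_t\le\log\det(\Lambda_T/\lambda)+3\varepsilon T\le G_T+d\log(T/\lambda)+3\varepsilon T\le G_T+4\varepsilon T.$$
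The last step uses $d\log(T/\lambda)\le dT/\lambda\le\varepsilon T$. By AM–GM, $\sum1/\bar r_t\ge Te^{-4\varepsilon-G_T/T}$. Combining this with (9), (10), and (T3) applied to $\Lambda_T^{-1}$,
$$\lambda+\lambda_{\min}(V_T)\ge(1-2\varepsilon)(1-\varepsilon)^2e^{-6\varepsilon}\,Te^{-G_T/T}-C_\varepsilon d_\delta .$$
The prefactor is at least $1-10\varepsilon$, and $\lambda\le C_\varepsilon d$. ∎

### C.3 Proof of Theorem 3(ii)

Let $\rho=e^{g/2}$, $u_0=0$, and
$$u_t=(\rho I-A)x_t-\rho^{-1}(x_t-Ax_{t-1}-u_{t-1}).$$
Then $x_1=\eta_0$ and $x_{t+1}=\rho x_t+\eta_t-\rho^{-1}\eta_{t-1}$. The solution is $x_t=\rho^tZ+w_t$, where
$$Z=(1-\rho^{-2})\sum_{j\ge0}\rho^{-1-j}\eta_j,\qquad w_t=\rho^{-2}\eta_{t-1}-(1-\rho^{-2})\sum_{k\ge0}\rho^{-1-k}\eta_{t+k}.$$
The process $(w_t)$ is stationary and ergodic, with covariance
$$\big(\rho^{-4}+\rho^{-2}(1-\rho^{-2})\big)I=e^{-g}I.$$
By the ergodic theorem and Lemma 3, almost surely,
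$$\limsup_T\lambda_{\min}(V_T)/T\le e^{-g},\qquad\limsup_TG_T/T\le g .$$
Part (i) with $\delta=T^{-2}$ and the Borel–Cantelli lemma give, almost surely,
$$\liminf_T\big(\lambda_{\min}(V_T)/T-e^{-G_T/T}\big)\ge0.$$
These three inequalities force both limits. ∎

### C.4 Proof of Theorem 4(i)

**Step 1 (The posterior).** Use Lemma 1 with $\lambda=1$, and set $r_0=1$. The policy contributes no factor depending on $A$ to the likelihood. So, given $\mathcal F_t$, the rows of $A$ are independent Gaussian vectors with covariance $\Lambda_{t-1}^{-1}$. It follows that $x_t$ is Gaussian with covariance $r_{t-1}I$ given $\mathcal F_{t-1}$.

Let $Y_t=(v_t^\top x_t)^2/r_{t-1}$. Given $\mathcal F_{t-1}$, it has the law of $(m+\xi)^2$ for some $m$, where $\xi\sim\mathcal N(0,1)$. Now $|m+\xi|$ stochastically dominates $|\xi|$, and $\mathbb E|\xi|^{-1/2}<2$. By Jensen's inequality,
$$\mathbb E\big[Y_t^{-\theta/4}\mid\mathcal F_{t-1}\big]\le2^\theta\qquad(0\le\theta\le1).\tag{11}$$

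**Step 2 (Weighted AM–GM).** Let $\theta_t=(T+1-t)/T$ and $p_t=2\theta_t/(T+1)$. The $p_t$ sum to one and are at most $2/T$. By (11) and Markov's inequality, with probability at least $1-e^{-(T+1)/2}$,
$$\prod Y_t^{-\theta_t/4}\le(2e)^{(T+1)/2},\qquad\text{that is,}\qquad\prod Y_t^{p_t}\ge(2e)^{-4}.$$
Summation by parts gives
$$\sum(T+1-t)\log(r_t/r_{t-1})=\sum\log r_t=\log\det\Lambda_T.$$
Therefore, on the above event,
$$\frac1{a^\top\Lambda_T^{-1}a}\ge\sum p_t\,\frac{Y_tr_{t-1}}{p_tr_t}\ge\prod\Big(\frac{Y_tr_{t-1}}{p_tr_t}\Big)^{p_t}\ge\frac{T}{2(2e)^4}\exp\Big(-\frac{2\log\det\Lambda_T}{T(T+1)}\Big).$$
We have $\log\det\Lambda_T\le G_T+d\log T\le G_T+T^2$. A union bound over a $1/4$-net proves (4), with failure probability at most $9^de^{-T/2}\le\delta/3$.

**Step 3 (Error of the LSE).** The posterior mean is $M=(\sum y_tx_t^\top)\Lambda_T^{-1}$. Given the data, $N=(M-A)\Lambda_T^{1/2}$ has i.i.d. standard Gaussian entries. By (T2), $\|N\|$ and $\|A\|$ are both at most $C\sqrt{d_\delta}$ with probability at least $1-2\delta/3$.

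If $\lambda_{\min}(V_T)\ge1$, then $\hat A-A=(N\Lambda_T^{1/2}+A)V_T^{-1}$. Hence $\|\hat A-A\|\le C\sqrt{d_\delta/\lambda_{\min}(V_T)}$, and (4) gives the error bound.

For the last assertion, take $\delta=T^{-2}$. Apply the Borel–Cantelli lemma under the joint law of $A$ and the trajectory, and then Fubini's theorem. ∎

### C.5 Proof of Theorem 4(ii) and (iii)

**Step 1 (A policy that does not use $A$).** Let $2\le\rho_1\le\rho_2\le\cdots$, and set $\kappa_0=1$ and $\kappa_t=\rho_t\kappa_{t-1}$. Use $u_0=0$ and
$$u_t=\kappa_tx_t-\kappa_{t-1}y_{t-1}.$$
Then $h_t=x_{t+1}-\kappa_tx_t$ satisfies $h_0=\eta_0$ and
$$h_t=y_t-\kappa_{t-1}y_{t-1}=Ah_{t-1}+\eta_t-\kappa_{t-1}\eta_{t-1}.$$
For $\|A\|\le1$ and $t\ge1$, this gives
$$\|h_t\|_{L^2}\le\sqrt d\Big(1+2\sum_{s=0}^{t-1}\kappa_s\Big)\le5\sqrt d\,\kappa_{t-1}.$$

Let $m_1=1$ and $m_{t+1}=\kappa_tm_t$. Then $x_t=m_tZ+w_t$, where
$$Z=x_1+\sum_{s\ge1}\frac{h_s}{m_{s+1}},\qquad w_t=-\sum_{s\ge t}\frac{m_t}{m_{s+1}}h_s .$$
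The term of index $s$ in $w_t$ has $L^2$ norm at most $5\sqrt d\,2^{t-s}/\rho_t$. Hence $\|w_t\|_{L^2}\le10\sqrt d/\rho_t$ and $\|Z\|_{L^2}\le6\sqrt d$. Lemma 3 yields
$$\mathbb E\lambda_{\min}(V_T)\le200\sum\rho_t^{-2},\qquad G_T\le2\log m_T+X_T,\tag{12}$$
where $X_T=2\operatorname{tr}\Omega/T+\log(1+2\|Z\|^2)$ satisfies $\mathbb EX_T\le Cd$.

**Step 2 (Proof of (ii)).** Take $\rho_t=e^g$. Then $2\log m_T=gT(T-1)$. By Markov's inequality, each of the events $\{X_T\le gT\}$ and $\{\lambda_{\min}(V_T)\le4000\,Te^{-2g}\}$ has probability at least $0.95$ when $T\ge Cd$.

**Step 3 (Proof of (iii)).** Take $\rho_t=t+1$. Then $\log m_T=O(T^2\log T)$ and $\sum_{t\ge1}\|w_t\|^2<\infty$ almost surely. Lemma 3 gives the two almost sure claims. By (12), we also have $\mathbb P_A(\lambda_{\min}(V_T)\le400)\ge1/2$ for all $T$ and all $\|A\|\le1$.

Suppose that $\bar A_T\to A$ in probability for every $A$ in a set $S\subset\{\|A\|\le1\}$ of positive measure. Draw $A$ from the Gaussian prior, and consider
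$$p_T(\varepsilon)=\mathbb P\big(\|\bar A_T-A\|\le\varepsilon,\ \lambda_{\min}(V_T)\le400\big).$$
By Fatou's lemma, $\liminf_Tp_T(\varepsilon)\ge\mathbb P(A\in S)/2>0$ for every $\varepsilon>0$.

On the other hand, let $v$ be a unit eigenvector of $V_T$ for its smallest eigenvalue. Given the data, $e_1^\top Av$ is Gaussian with variance $1/(1+\lambda_{\min}(V_T))$. Hence $p_T(\varepsilon)\le\sqrt{401}\,\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

## D Probabilistic Tools

**(T1) Self-normalized processes** ([AYPS11, Theorem 1] with a net argument, as in [JP21]). Let $(\mathcal G_t)$ be a filtration. Let $\phi_t\in\mathbb R^d$ be $\mathcal G_{t-1}$-measurable. Let $\xi_t\in\mathbb R^d$ be $\mathcal G_t$-measurable and $\sigma^2$-sub-gaussian given $\mathcal G_{t-1}$. With $U=TI+\sum\phi_t\phi_t^\top$, with probability at least $1-\delta$,
$$\Big\|U^{-1/2}\sum\phi_t\xi_t^\top\Big\|^2\le C\big(\log\det(U/T)+d_\delta\big).$$

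**(T2) Random matrices** [Ver18, Sections 4.4 and 4.6]. If $T\ge Cd_\delta$, then with probability at least $1-\delta$,
$$\Big\|\sum\eta_{t-1}\eta_{t-1}^\top-TI\Big\|\le C\sqrt{Td_\delta}\le T .$$
A $d\times d$ matrix with i.i.d. standard Gaussian entries has norm at most $C\sqrt{d_\delta}$ with probability at least $1-\delta$.

**(T3) Nets** [Ver18, Sections 4.2 and 4.4]. For $\varepsilon<1/2$, the unit sphere has an $\varepsilon$-net $\mathcal N$ with at most $(1+2/\varepsilon)^d$ points. For every $M\succeq0$, we have $(1-2\varepsilon)\|M\|\le\max_{a\in\mathcal N}a^\top Ma$.

**(T4) Divergence between trajectories** (chain rule). Let $\mathbb P$ and $\mathbb Q$ be laws of the data under the same policy. Suppose that, given the history, $x_{t+1}$ is Gaussian with identity covariance under both laws, and that the two conditional means differ by $b_t$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\sum_{t=0}^T\mathbb E_{\mathbb P}\|b_t\|^2 .$$
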